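# LOWER BOUNDS FOR STRONGLY REGULAR REFORMULATIONS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the strong second-order sufficient condition, a nonlinear program has a Lipschitz continuous solution if its active gradients are linearly independent, and more generally if the Mangasarian-Fromovitz and constant rank conditions hold. We show that the second case cannot be reduced to the first at linear cost. To reproduce locally every positively homogeneous piecewise linear function of two parameters with $N$ pieces, the number of inequality constraints needed is of exact order $N^{1/2}$ in the first class and $N^{1/3}$ in the second, auxiliary variables and equations being free. Hence some convex programs of the second class with $m$ constraints have no strongly regular reformulation with fewer than $cm^{3/2}$ inequality constraints.

## 1. INTRODUCTION

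Our subject is the family of nonlinear programs

$$\text{minimize } g_0(w,x)+\langle v,x\rangle\ \text{ subject to }\ g_i(w,x)-u_i\begin{cases}\le 0,& 1\le i\le m,\\ =0,& m<i\le m',\end{cases}\tag{1}$$

where $w\in\mathbb R^2$ and the $g_i$ are $\mathcal C^2$ near the origin. The dimension of $x$ and the number of equations are arbitrary. We suppose that $x=0$ is a stationary point for $p=(v,u,w)=0$, denote its set of Lagrange multipliers by $Y$, and put $L=g_0+\sum y_ig_i$. The program will be called *stable* if:

(A) the Mangasarian-Fromovitz condition holds at the origin;

(B) each subfamily of the gradients $\nabla_xg_i(w,x)$ of the constraints active at the origin has constant rank near $(w,x)=0$;

(C) for every $y\in Y$, the matrix $\nabla^2_{xx}L(0,0,y)$ is positive definite on the subspace $M(y)$ orthogonal to the gradients of the equations and of the inequalities with $y_i>0$.

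For a stable program, the stationary point near $0$ is unique, is a local minimizer, and is Lipschitz continuous in $p$ near $0$. This is due to Liu [14] and to Ralph and Dempe [15]. Dontchev and Rockafellar [8, Corollary 3.5] showed that, given (B), conditions (A) and (C) are also necessary. A stable program with linearly independent active gradients will be called *strongly regular*. By [8, Theorem 4.2], this is Robinson's strong regularity [16] at a local minimizer.

The two results give the same conclusion for the primal solution. We ask whether the wider class can be reduced to the narrower one by a reformulation of comparable size.

Let $x(w)$ be the solution for $p=(0,0,w)$. An *output* of the program is a function $\pi(w,x(w))$, where $\pi$ is real-valued and $\mathcal C^1$. The directional derivative of an output at $w=0$, which exists by Lemma 2.1, is a *sensitivity* of the program. In the lower bounds, a reformulation is only required to reproduce one sensitivity. Its size is the number $m$ of inequality constraints.

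The answer depends on the largest number of affinely independent matrices among

$$\nabla_{(w,x)}\nabla_xL(0,0,y),\qquad y\in Y.$$

We call this the *Hessian number*. It equals $1$ if the multiplier is unique, and also if the constraints are affine in $(w,x)$.

A *fan function with $N$ rays* is a continuous function on $\mathbb R^2$ that is linear on each of the sectors cut out by at most $N$ rays from the origin. Put

$$\mu(N,h)=\max\{(N/h)^{1/2},N^{1/3}\},\qquad \mu_0(N,h)=\max\{(N/h)^{1/3},N^{1/4}\}.$$

We prove that stable programs with Hessian number at most $h$ need, in the worst case, a number of inequalities of exact order $\mu(N,h)$ to reproduce a fan function with $N$ rays. The hard instances are

$$f_\tau(w)=\sum_{j=1}^N\tau_j\,(w_2-|w_1-jw_2|)^+,\qquad \tau\in\mathbb R^N,\tag{2}$$

which have $N+2$ rays and satisfy $f_\tau(j,1)=\tau_j$. For $\tau\in\{0,1\}^N$ the exact order is $\mu_0(N,h)$, even if errors smaller than $1/2$ are allowed at the points $(j,1)$.

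Section 2 describes sensitivities by a linearized system. Section 3 contains the lower bounds. Section 4 gives the main construction: a convex program satisfying (A)–(C) in which the choice of multiplier selects one of many unrelated matrices. In Section 5 we match the lower bounds and deduce the $m^{3/2}$ separation (Corollary 5.4).

The realization of prescribed maps as solution maps has been studied by Baes, Diehl and Necoara [1] and, for piecewise affine maps, by Hempel, Goulart and Lygeros [12]. Related size bounds are known for extended formulations [10] and for neural networks [2], [4], [6], and we borrow several techniques from those subjects. We know of no earlier result that separates the two classes of programs by size.

Throughout, $a^+=\max\{a,0\}$, componentwise for vectors. The letters $c,C$ and the constants in $O(\cdot)$ denote positive absolute constants.

## 2. THE LINEARIZED SYSTEM

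We first remove the variables that play no role in the count. Take a stable program and discard its inactive constraints. Choose a maximal family of constraints that contains the equations and has independent gradients at the origin. Complete it by linear functions $\zeta$ of $x$ to a $\mathcal C^2$ coordinate system depending on $w$. By (B), no constraint depends on $\zeta$ in these coordinates. Now set the coordinates given by the equations equal to zero.

What remains is a program in variables $(\xi,\zeta)$, with $\xi\in\mathbb R^n$ and $n\le m$, whose constraints $g_i(w,\xi)\le0$ are all active at the origin. Stationary points and multipliers correspond under these operations. Since $\nabla_xL=0$ at the origin, the matrices $\nabla_{(w,x)}\nabla_xL$ are only multiplied on both sides by fixed matrices, and $\nabla^2_{xx}L$ undergoes a congruence and a restriction. The new program is therefore stable, and its Hessian number is no larger.

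Write $\omega=(w,\xi)$ and

$$a_i=\nabla_\xi g_i(0)\quad(i\ge0),\qquad \ell_i(\omega)=-\nabla g_i(0)\omega,\quad H_i=\nabla_\omega\nabla_\xi g_i(0)\quad(i\ge1).$$

Then $Y=\{y\ge0\mid a_0+\sum y_ia_i=0\}$.

By (C), $\nabla^2_{\zeta\zeta}g_0(0)$ is positive definite. The linearization of $\nabla_\zeta g_0=0$ thus determines $\zeta=Z\omega$ for some matrix $Z$. With this substitution, write the derivative of $\nabla_\xi g_0$ at the origin as $H_0\omega$, and that of $\pi$ as $\pi'(\omega)$. Put $H(y)=H_0+\sum y_iH_i$ and consider the system

$$\begin{gathered}y\in Y,\qquad H(y)\omega+\textstyle\sum_i y_i'a_i=0,\\ \ell_i(\omega)\ge0,\qquad y_i\ell_i(\omega)=y_i'\ell_i(\omega)=0,\qquad y_i'\ge0\ \text{ if } y_i=0.\end{gathered}\tag{3}$$

The next lemma is a form of the derivative formulas of Kyparisis [13] and of Ralph and Dempe [15]. We include a proof of the version we need.

**Lemma 2.1.** *For a stable program the sensitivity $f$ exists, and for every $w\in\mathbb R^2$:*

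(i) *each solution $(\xi,y,y')$ of (3) satisfies $f(w)=\pi'(w,\xi)$;*

(ii) *there are a solution and an index set $J$ such that $y,y'$ are supported in $J$, the $a_i$ for $i\in J$ are independent, and $(\xi,y'_J)$ is the unique solution of the square linear system*

$$H(y)\omega+\sum_{i\in J}y_i'a_i=0,\qquad \ell_i(\omega)=0\quad(i\in J).\tag{4}$$

**Proof.** Given a solution of (3), put $x_t=t(\xi,Z\omega)$ and $y_t=y+ty'$ for small $t>0$. This pair satisfies the Karush-Kuhn-Tucker conditions for the parameter $(v_t,u_t,tw)$, where

$$v_t=-\nabla_xL(tw,x_t,y_t)=o(t),\qquad u_{t,i}=g_i(tw,t\xi)+t\ell_i(\omega)=o(t).$$

Lipschitz continuity in $(v,u)$ gives $x(tw)=x_t+o(t)$. This proves (i), and it proves the existence of $f(w)$ once (ii) is known.

For (ii), take a sequence $t\downarrow0$ along which $x(tw)/t$ converges, say to $(\xi,\zeta)$. By Carathéodory's theorem, $x(tw)$ has a multiplier $y_t$ whose support $J$ indexes independent gradients. We may assume that $J$ does not depend on $t$. By (B), the $a_i$ for $i\in J$ are independent.

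The least squares formula now expresses $y_t$ as a $\mathcal C^1$ function of $(tw,x(tw))$, so $y_t=y+ty'+o(t)$. Expanding the Karush-Kuhn-Tucker conditions gives $\zeta=Z\omega$, (3) and (4).

Finally, the $\xi$-block of $H(y)$ is a Schur complement of the Hessian of $L$. By (C) it is positive definite on $\{\xi\mid \xi\perp a_i,\ i\in J\}$. Hence (4) is nonsingular. □

When $Y$ is not a singleton, (3) is bilinear in $y$ and $\omega$. The next definition measures the cost of removing the bilinear terms.

**Definition 2.2.** *A function $f:\mathbb R^2\to\mathbb R$ has a* complementarity description with $k$ pairs *if, for some linear subspace $\Lambda\subset\mathbb R^{3+2k}$,*

$$\operatorname{gph}f=\{(w,\phi)\mid \exists\, z,z'\in\mathbb R^k_+:\ \langle z,z'\rangle=0,\ (w,\phi,z,z')\in\Lambda\}.$$

Free variables and homogeneous linear equations can be added without changing $k$, by projecting the subspace. A linear inequality costs one pair. The definition therefore covers homogeneous linear variational inequalities with $k$ inequality constraints and an arbitrary matrix. In particular, (3) shows that a sensitivity of a strongly regular program has a description with one pair for each active inequality whose multiplier is zero.

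**Theorem 2.3.** *Every sensitivity of a stable program with $m$ inequalities has a complementarity description with at most $2(m+2)^2$ pairs.*

**Proof.** For $l=1,\dots,n+2$, let $H_{il}$ be the $l$th column of $H_i$. Introduce scalars $\rho^{l\pm}\ge0$, vectors $y^{l\pm},y''\in\mathbb R^m_+$, and a free scalar $\rho^0$. Require that $(\ell_i(\omega))_i$ be nonnegative and complementary to each of these vectors, and that

$$\begin{gathered}\omega_l=\rho^{l+}-\rho^{l-},\qquad \rho^{l\pm}a_0+\sum_iy_i^{l\pm}a_i=0,\\ H_0\omega+\sum_{i,l}(y_i^{l+}-y_i^{l-})H_{il}+\sum_iy_i''a_i+\rho^0a_0=0,\qquad \phi=\pi'(\omega).\end{gathered}\tag{5}$$

This takes $m(2n+5)+2n+4\le2(m+2)^2$ pairs. A solution of (3) yields a solution of this system: take $y^{l\pm}=\rho^{l\pm}y$ and $y''=y'+\rho^0y$ with $\rho^0$ large.

For the converse we use the following consequence of (B). If $\eta$ is supported in $J$ and $\sum\eta_ia_i=0$, then

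$$\sum_i\eta_iH_{il}\in\operatorname{span}\{a_i\mid i\in J\}.\tag{6}$$

Indeed, let $D(t)$ have the columns $\nabla_\xi g_i$, $i\in J$, evaluated at $t$ times the $l$th unit vector. Its rank is constant, so there are $\eta(t)\to\eta$ with $D(t)\eta(t)=0$. The vectors $t^{-1}(D(t)-D(0))\eta(t)$ lie in the range of $D(0)$, and (6) follows in the limit.

Now take a solution of the new system. If $\rho^{l\pm}=0$, then $y^{l\pm}=0$ by (A). If all the $\rho^{l\pm}$ vanish, then $(w,\phi)=0\in\operatorname{gph}f$.

Otherwise, let $y\in Y$ be the average of the multipliers $y^{l\pm}/\rho^{l\pm}$ with $\rho^{l\pm}>0$, and let $J$ be its support. Then $\ell_i(\omega)=0$ for $i\in J$, and $a_0$ lies in the span of the $a_i$, $i\in J$. Apply (6) to each $y^{l\pm}-\rho^{l\pm}y$. By (5), the vector $H(y)\omega+\sum y_i''a_i$ lies in the same span. Thus (3) holds with some $y'$ that differs from $y''$ only on $J$, and $\phi=f(w)$ by Lemma 2.1. □

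## 3. LOWER BOUNDS

We call $\tau\in\mathbb R^N$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $\tau$ is generic. By the Lindemann-Weierstrass theorem, one example is $\tau_j=\exp\sqrt{p_j}$, where $p_j$ is the $j$th prime.

**Theorem 3.1.** *If $\tau$ is generic, every complementarity description of $f_\tau$ has at least $\sqrt N-3/2$ pairs.*

**Proof.** Using a basis in reduced echelon form, we see that $\Lambda$ is defined over a field $\mathbb K\subset\mathbb R$ generated by at most $\dim\Lambda\cdot\operatorname{codim}\Lambda\le(k+3/2)^2$ numbers.

Fix $j$. The solutions $(w,\phi,z,z')$ with $w=(j,1)$ form a nonempty finite union of polyhedra defined over $\mathbb K$, so one of these solutions has all its coordinates in $\mathbb K$. Its coordinate $\phi$ must be $\tau_j$. Hence $\mathbb K$ contains $\tau_1,\dots,\tau_N$, and $N\le(k+3/2)^2$. □

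Transcendence degree was used in a similar way by Fiorini, Rothvoß and Tiwary [10] for extended formulations of polygons. For approximate reproduction we count sign patterns instead, following Goldberg and Jerrum [11]. We need a weak form of Warren's bound [17], [11]: any $S\ge1$ polynomials of degree at most $D\ge1$ in $P$ real variables take at most $(8eDS)^P$ sign vectors in $\{-1,0,1\}^S$.

**Theorem 3.2.** *Consider stable programs with Hessian number at most $h$.*

(i) *If $\tau$ is generic, such a program with sensitivity $f_\tau$ has at least $c\,\mu(N,h)$ inequalities.*

(ii) *Let $N\ge C$. For all but at most $2^{N/2}$ vectors $\tau\in\{0,1\}^N$, such a program with a sensitivity $f$ satisfying*

$$|f(j,1)-\tau_j|<1/2,\qquad j=1,\dots,N,\tag{7}$$

*has at least $c\,\mu_0(N,h)$ inequalities.*

**Proof.** Consider programs with at most $m$ inequalities, $m\ge1$. The affine hull of $H(Y)$ has dimension $d\le\min\{h-1,m\}$. So there are matrices $G_l$ and vectors $\kappa_l$ with

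$$H(y)=G_0+\sum_{l=1}^d\langle\kappa_l,y\rangle G_l\qquad\text{for } y\in Y.\tag{8}$$

Let $\theta\in\mathbb R^P$ list the entries of the $a_i,\ell_i,G_l,\kappa_l$ and of $\pi'$. Since $n\le m$,

$$P\le C\min\{h,m\}\,m^2.\tag{9}$$

Fix $w=(j,1)$ and an index set $J$. Compute $y$, supported in $J$, from $a_0+\sum_Jy_ia_i=0$ by the least squares formula. Then solve (4), with $H(y)$ replaced by the right side of (8). Call $J$ *valid for $j$* if the two determinants involved are nonzero and the result satisfies (3). By Lemma 2.1, some $J$ is valid, and every valid $J$ gives $f(j,1)=\pi'(\omega)$.

By Cramer's rule, all the quantities computed are rational functions of $\theta$, of degree $O(m^2)$ and with integer coefficients. These functions depend only on $J$, $j$ and the dimensions.

(i) Each $\tau_j$ lies in $\mathbb Q(\theta)$, so $N\le P$. By (9), $N\le Chm^2$ and $N\le Cm^3$. A program without inequalities is excluded, because its sensitivities are linear.

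(ii) The validity of each $J$ for each $j$, and the sign of the corresponding number $\pi'(\omega)-1/2$, are determined by the signs of $O(Nm2^m)$ polynomials in $\theta$ of degree $O(m^2)$. These signs therefore determine any $\tau\in\{0,1\}^N$ satisfying (7). Apply Warren's bound and sum over the $O(m^3)$ choices of dimensions. The binary logarithm of the number of attainable $\tau$ is at most

$$C\min\{h,m\}\,m^2(m+\log N).$$

If $m\le\log N$, this is $O(\log^4N)$. If $\log N<m\le c\,\mu_0(N,h)$ with $c\le1$, it is at most $2Cc^3N$. For small $c$ and large $N$, both bounds are below $N/2$. □

## 4. PROGRAMS WITH MANY HESSIANS

The count (9) leaves room for about $m^3$ independent coefficients, but it is not evident that they can all influence the solution. By (6), the constant rank condition forces changes of the Hessian to be partly absorbed by changes of the multiplier. We show here that enough freedom remains.

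A *circuit* with $k$ gates and input $o$ is a recursion $s=(Rs+Bo)^+$, where $s\in\mathbb R^k$ and $R$ is strictly lower triangular. It *computes* every linear function of $(o,s)$. In other words, it is a ReLU network without biases. The minimum of two numbers and the absolute value each cost one gate. Replacing $s_j$ by $\varepsilon^js_j$ for small $\varepsilon>0$, we always assume that all row and column sums of $(|R_{jl}|)$ are at most $1/4$.

A program is *convex quadratic* if it has no equations, all its functions are convex polynomials of degree at most two in $x$, and $w$ enters only through linear shifts of $v$ and $u$. It *realizes* $f$ if some linear function of $x(w)$ equals $f(w)$ for all $w$ near $0$.

**Lemma 4.1.** *A function computed from $w$ by a circuit with $k$ gates is realized by a strongly regular convex quadratic program with $2k$ constraints and $2k+2$ variables.*

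**Proof.** Define

$$G(o,z,z')=\langle z,z'\rangle+\|z'-(I-R)z+Bo\|^2.\tag{10}$$

For $z,z'\ge0$ we have $G\ge0$. Equality holds exactly when $z=(Rz+Bo)^+$ and $z'=(I-R)z-Bo$. With $r=z'-(I-R)z$,

$$G(0,z,z')\ge\tfrac34\|z\|^2-\|z\|\|r\|+\|r\|^2,$$

so $G(0,\cdot,\cdot)$ is positive definite. Hence $\|o\|^2+\varepsilon G$ is positive definite for small $\varepsilon>0$.

Minimize $\|o\|^2-2\langle w,o\rangle+\varepsilon G$ subject to $z,z'\ge0$. The solution has $o=w$ and $G=0$. The objective is strongly convex, and the constraint gradients are independent. □

Formula (10) is a variant of the classical quadratic program for a linear complementarity problem [5]. For approximate simulation of circuits by quadratic programs, see [9].

**Definition 4.2.** *Let $T_1,\dots,T_A$ be $n\times n$ matrices, with $A\le n$. Let $e(w),\beta(w)\in\mathbb R^n_+$ be computed by a circuit with at most $n$ gates. Suppose that for each $w$ there is an index $a\le A$ such that*

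$$e_l(w)=0\ \text{ for } l\ne a,\qquad \|\beta(w)\|\le e_a(w).\tag{11}$$

*Then $w\mapsto T_a\beta(w)$ is called a* table map *of order $n$ with $A$ tables.*

The index $a$ is ambiguous only when $e(w)=\beta(w)=0$, so the map is well defined. We shall encode $a$ in a multiplier by means of an error-correcting code. The minimum distance of the code is what makes (B) attainable.

**Lemma 4.3.** *Let $q=8n$. There are linearly independent vectors $\sigma^1,\dots,\sigma^n\in\{0,1\}^q$ and vectors $b_1,\dots,b_q\in\mathbb R^n$ such that any $n$ of the $b_i$ are independent and $\sum_i\sigma_i^ab_i=0$ for every $a$.*

**Proof.** We use the Gilbert-Varshamov argument. Choose the $\sigma^a$ independently and uniformly at random. By Hoeffding's inequality, a given nontrivial combination modulo $2$ has at most $n$ nonzero entries with probability at most $\exp(-9n/4)<2^{-n}$. So for some choice there is no such combination.

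The matrix with rows $\sigma^a$ then keeps rank $n$ modulo $2$ after any $n$ columns are deleted. It keeps rank $n$ over $\mathbb R$ as well, since it retains an odd minor of order $n$.

Consequently the real span $W$ of the $\sigma^a$ contains no nonzero vector with at most $n$ nonzero entries. Equivalently, $W^\perp$ projects onto every set of $n$ coordinates. A $q\times n$ matrix with columns chosen in general position in $W^\perp$ therefore has all its minors of order $n$ nonzero. Let the $b_i$ be its rows. □

**Theorem 4.4.** *Suppose $f$ is computed by a circuit with $k$ gates whose inputs are $\nu$ table maps, each of order at most $n$ with at most $A$ tables. Then $f$ is realized by a stable convex quadratic program with $O(k+\nu n)$ variables and constraints, and with Hessian number at most $1+\nu A$. The parameter $w$ enters only the right sides of affine constraints.*

**Proof.** In Steps 1–3 we treat a single table map, of order $n$ with $A$ tables.

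*Step 1: the program.* Append to its circuit $2n$ gates that copy the nonnegative quantities $e,\beta$. The gate vector then satisfies $s(w)=(Rs(w)+Bw)^+$, and $(e(w),\beta(w))=Es(w)$ for some matrix $E$. For an arbitrary vector $s$ we also write $(e,\beta)=Es$.

Take $\sigma^a$ and $b_i$ from Lemma 4.3. Since the $\sigma^a$ are independent, there are matrices $U_1,\dots,U_q$ in the span of the $T_a$ with

$$\sum_i\sigma_i^aU_i=T_a,\qquad a=1,\dots,A.$$

Let $c_i\in\mathbb R^{2n}$ be within distance $1/4$ of $\big((2\sigma_i^a-1)_{a=1}^n,\,0\big)$. The precise choice is made in Step 3. For a small $\delta>0$ put

$$Q(s,o)=\|s\|^2+\|o\|^2,\qquad \gamma_i(s,o)=\delta\big(\langle b_i,o\rangle+\langle c_i,Es\rangle-\langle o,U_i\beta\rangle\big).$$

The program has the variables $s$, $o\in\mathbb R^n$ and $t\in\mathbb R^q$:

$$\begin{gathered}\text{minimize }\ \sum_js_j+\sum_it_i+Q\\ \text{subject to }\ s\ge0,\quad s\ge Rs+Bw,\quad t_i\ge Q,\quad t_i\ge Q+\gamma_i\quad(1\le i\le q).\end{gathered}\tag{12}$$

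It is convex quadratic for small $\delta$. All constraints are active at the origin. Condition (A) holds with the direction $s=(1,\dots,1)$, $o=0$ and all $t_i$ large. The use of two inequalities for each gate follows the standard simulation of circuits by linear programs [7].

*Step 2: the solution.* Denote the multipliers of the four groups of constraints by $\alpha,\alpha',\eta,\eta'$. Stationarity reads

$$\eta_i+\eta_i'=1,\qquad 2(q+1)o+\delta\sum_i\eta_i'(b_i-U_i\beta)=0,\tag{13}$$

$$\alpha_j+\alpha_j'=1+F_j+\sum_{l>j}R_{lj}\alpha_l',\qquad\text{where } F=2(q+1)s+\sum_i\eta_i'\nabla_s\gamma_i.\tag{14}$$

For small $\delta$ we have $|F_j|\le1/4$ near the origin, uniformly in $\eta'\in[0,1]^q$.

Given $w$ near $0$, choose $a$ as in (11) and set

$$s=s(w),\quad o=\frac{\delta\,T_a\beta(w)}{2(q+1)},\quad t_i=Q+\gamma_i^+,\quad \eta_i'=\sigma_i^a,\quad\eta_i=1-\sigma_i^a.\tag{15}$$

This point is feasible, and (13) holds by the choice of $b_i$ and $U_i$.

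By (11), $\langle c_i,Es\rangle$ differs from $(2\sigma_i^a-1)e_a$ by at most $e_a/2$. For small $\delta$ we have $|\langle b_i,o\rangle|\le e_a/4$. The term $|\langle o,U_i\beta\rangle|$ is bounded by a fixed multiple of $e_a^2$, so it is at most $e_a/4$ for small $w$. Thus $\gamma_i\ge0$ when $\sigma_i^a=1$, and $\gamma_i\le0$ when $\sigma_i^a=0$. This is the complementarity condition for $\eta$ and $\eta'$.

Now solve (14) by downward induction on $j$. If $\alpha'_l\in[0,2]$ for $l>j$, the right side lies in $[1/4,7/4]$. Assign this value to one of the two constraints of gate $j$ that is active at $s(w)$, and zero to the other. Hence (15) is a stationary point, and by convexity a minimizer. For $w=0$ it is the origin.

*Step 3: constant rank.* Take $t_i-Q$ as a new variable in place of $t_i$, which does not affect ranks. Consider any subfamily of the constraints. If it contains exactly one of the two constraints involving $t_i$, that constraint adds $1$ to the rank. If it contains both, they add $1$ and leave the row $\nabla\gamma_i$. Let $J$ be the set of indices of the second kind.

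The selected gate constraints have constant gradients. Let $V\subset\mathbb R^{2n}$ be the image under $E$ of their common kernel. Each $\gamma_i$ depends only on $(o,Es)$. So the rank of the subfamily is a constant plus the rank of the differentials of the $\gamma_i$, $i\in J$, restricted to $\mathbb R^n\times V$. This last rank never exceeds

$$r=\min\{|J|,\ n+\dim V\}.$$

By lower semicontinuity of the rank, it suffices that it equal $r$ at the origin. There the rows are $\delta(b_i,c_i|_V)$.

The value $r$ is attained for some choice of $(c_1,\dots,c_q)\in\mathbb R^{2nq}$. Indeed, take $r$ indices of $J$. Put $c_i=0$ for the first $\min\{r,n\}$ of them, and choose the forms $c_i|_V$ independent for the others. The resulting rows are independent by Lemma 4.3.

It follows that $r$ is attained outside a proper algebraic subset of $\mathbb R^{2nq}$. There are finitely many pairs $(J,V)$, so the $c_i$ of Step 1 can be chosen to serve for all of them, independently of $\delta$. This proves (B).

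*Step 4: assembly.* Take one program (12) for each table map, with disjoint sets of variables, and add their objectives. Let $o$ now collect all the $o$-variables. Absorb the scalar factors of (15) into the circuit computing $f$, and form the function $G$ of (10) for this circuit. Add $\varepsilon G$ to the objective, and add the constraints $z,z'\ge0$.

For small $\varepsilon>0$, the quadratic part of the objective is positive definite in $(s,o,z,z')$. The minimum of $G$ over $z,z'\ge0$ is zero for every $o$. So the points (15), together with the values of the circuit, solve the combined convex program, and $f(w)$ is a linear function of this solution.

Conditions (A) and (B) hold because the constraints split into blocks with disjoint variables. To verify (C), take any multiplier $y$ at the origin. By (13), at least one of the two constraints involving each $t_i$ has a positive multiplier. On $M(y)$, therefore, $t$ is a linear function of $(s,o)$. A nonzero vector of $M(y)$ thus has $(s,o,z,z')\ne0$, and the Hessian of the objective is positive on it. The constraints are convex, so (C) follows.

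Finally, since $\eta_i+\eta_i'=1$, the Hessian of the Lagrangian varies with $y$ only through the matrices $\sum_i\eta_i'U_i$, one for each table map. Each of these lies in a space of dimension at most $A$. The Hessian number is therefore at most $1+\nu A$. □

## 5. SHARPNESS AND SEPARATION

It remains to compute fan functions by circuits and table maps. A *spline* will be a continuous, compactly supported, piecewise affine map on $\mathbb R$, possibly vector-valued. The *lift* of a spline $\psi$ equals $w_2\psi(w_1/w_2)$ for $w_2>0$, and $0$ otherwise. Applying a circuit commutes with lifting.

A *hat* is a function $(\min\{\alpha(t-t_1),\alpha'(t_2-t)\})^+$ with $\alpha,\alpha'>0$ and $t_1<t_2$. Its lift is $(\min\{\alpha(w_1-t_1w_2),\alpha'(t_2w_2-w_1)\})^+$, which costs two gates.

A spline with $K$ knots is a combination of at most $K$ nodal hats of height one. Its lift therefore costs at most $2K$ gates, whatever the dimension of its values. Splitting the nodal hats by their index modulo $3$ gives three families, each with disjoint closed supports.

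**Lemma 5.1.** *Divide a family of hats with disjoint closed supports into $A$ groups of at most $r$ consecutive hats. Let $\varphi_{aj}$ be the $j$th hat of group $a$, or zero if there is none. Then there is a spline $(\lambda,\lambda')$ with values in $\mathbb R^{2r}$ and at most $4A$ knots such that*

$$\sum_a\varphi_{aj}=(\min\{\lambda_j,\lambda_j'\})^+,\qquad j=1,\dots,r.$$

**Proof.** Let $I_a$ be the smallest interval containing the supports of group $a$. Enlarge these intervals slightly on both sides to disjoint closed intervals $I_a'$. On $I_a$, let $\lambda_j,\lambda_j'$ be the two affine functions defining $\varphi_{aj}$, or zero if this hat is missing. Let the spline vanish outside the $I_a'$, and interpolate linearly in between.

At an endpoint of $I_a$ we have $\min\{\lambda_j,\lambda_j'\}\le0$. On the adjoining part of $I_a'\setminus I_a$, the spline is a nonnegative multiple of its value at that endpoint, so the inequality persists. □

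**Lemma 5.2.** *Let $1\le h\le m$.*

(i) *A fan function with $N$ rays is computed from $w$ by $O(N^{1/2})$ gates. If $N\le hm^2$, it is computed by $O(m)$ gates from $O(1)$ table maps, each of order $O(m)$ with at most $h$ tables.*

(ii) *For $\tau\in\{0,1\}^N$, the function $f_\tau$ is computed from $w$ by $O(N^{1/3})$ gates. If $N\le hm^3$, it is computed by $O(m)$ gates from $O(1)$ table maps, each of order $O(m)$ with at most $h$ tables.*

**Proof.** (i) Add $16$ equally spaced rays, expand the function in the nodal basis of the resulting fan, and sort the terms into four quadrants. Each of the four sums is supported in a sector of angle at most $3\pi/4$. After a rotation it is the lift of a spline with at most $N+16$ knots. Split further by index modulo $3$ and by the sign of the coefficient. It then suffices to treat a sum of at most $17N$ hats with disjoint closed supports.

Apply Lemma 5.1 with groups of size $r$. The sum is computed by $2r$ gates from a spline $(\lambda,\lambda')$ with at most $4\lceil17N/r\rceil$ knots. The choice $r=\lceil\sqrt N\rceil$ proves the first assertion.

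For the second, take $r=17m$, so that $(\lambda,\lambda')$ has at most $4hm$ knots. It is a sum of three splines of the form

$$\sum_{a\le h}\ \sum_{j\le4m}\varphi_{aj}T_{aj},\qquad T_{aj}\in\mathbb R^{34m},\tag{16}$$

where the $\varphi_{aj}$ are nodal hats with disjoint closed supports, grouped as in Lemma 5.1.

By that lemma, the lifts of the functions $\beta_j=\sum_a\varphi_{aj}$ cost $O(h+m)$ gates in all. Moreover $\|\beta\|\le1$. Let $e_a\ge0$ be a spline with four knots that equals $1$ on $I_a$ and vanishes outside $I_a'$. The lifts of the $e_a$ cost $O(h)$ gates, and (11) holds for the lifts of $e$ and $\beta$. Let $T_a$ have the columns $T_{aj}$. After padding with zeros, the lift of (16) is a table map of order $O(m)$.

(ii) The function $f_\tau$ is the lift of $\sum_j\tau_j(1-|t-j|)^+$. It suffices to treat one residue class of $j$ modulo $3$. Write its centers as $t_a+3i$ with $1\le i\le r$, where $t_{a+1}=t_a+3r$. Denote the coefficients by $\tau_{ai}$, padding with zeros. Put $I_a=[t_a+2,t_a+3r+1]$, and let $I_a'$ be its closed $1/4$-neighborhood.

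Choose scalar splines $\vartheta_0,\rho,\chi$, each with $O(\lceil N/r\rceil)$ knots, such that:

- $\vartheta_0=\sum_i\tau_{ai}3^{-i}$ on $I_a$, and $\vartheta_0=0$ outside the $I_a'$;
- $\rho(t)=t-t_a$ on $I_a'$;
- $\chi\ge0$ everywhere, and $\chi=1$ on the $I_a'$.

For $i=1,\dots,r$ define

$$d_i=(6\vartheta_{i-1}-\chi)^+-(6\vartheta_{i-1}-2\chi)^+\ge0,\qquad\vartheta_i=3\vartheta_{i-1}-d_i.$$

On $I_a$, induction shows that $6\vartheta_{i-1}\in[2\tau_{ai},2\tau_{ai}+1)$ and $d_i=\tau_{ai}$. Outside the $I_a'$, all the $d_i$ vanish. The required spline is therefore

$$\sum_{i=1}^r\min\{d_i,\ (\chi-|\rho-3i\chi|)^+\},$$

because on $I_a'\setminus I_a$ the second argument of each minimum is zero.

This expression is computed from $\vartheta_0,\rho,\chi$ by $O(r)$ gates. Apply (i) to the lifts of these three splines. The choice $r=\lceil N^{1/3}\rceil$ gives the first assertion. The choice $r=m$ gives the second, with $m$ replaced by a constant multiple in (i). □

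The grouping of hats behind the $N^{1/2}$ bound is adapted from Daubechies et al. [6]. The digit extraction in (ii) goes back to Bartlett, Maiorov and Meir [3]; see also [2]. What is added here is the use of table maps, which Theorem 4.4 supplies at linear cost.

**Theorem 5.3.** *Let $N,h\ge1$.*

(i) *Every fan function with $N$ rays is realized by a stable convex quadratic program with Hessian number at most $h$ and at most $C\mu(N,h)$ variables and constraints.*

(ii) *For $\tau\in\{0,1\}^N$, the function $f_\tau$ is realized by such a program with at most $C\mu_0(N,h)$ variables and constraints.*

*For $h=1$ the programs can be taken strongly regular. By Theorem 3.2, both bounds on the number of constraints are optimal up to constant factors.*

**Proof.** For (i), let $m=\lceil\mu(N,h)\rceil$ and $h'=\min\{h,m\}$. Then $N\le h'm^2$. Let $K$ be an absolute bound for the number of table maps in Lemma 5.2.

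If $h'\le K$, the function is computed from $w$ by $O(\sqrt N)=O(m)$ gates, and Lemma 4.1 gives a strongly regular program.

Otherwise put $h''=\lfloor(h'-1)/K\rfloor\ge h'/(2K)$. Apply Lemma 5.2(i) with $h''$ and $2Km$, and then Theorem 4.4. The resulting Hessian number is at most $1+Kh''\le h$.

The proof of (ii) is the same, with $m=\lceil\mu_0(N,h)\rceil$, the inequality $N\le h'm^3$, and Lemma 5.2(ii). □

We can now answer the question raised in the introduction.

**Corollary 5.4.** *Let $m$ be sufficiently large.*

(i) *There is a stable convex quadratic program with at most $m$ variables and constraints, perturbed only in the right sides of affine constraints, that realizes a fan function $f$ with the following properties. Every strongly regular program with sensitivity $f$ has at least $cm^{3/2}$ active inequalities with zero multiplier. Every complementarity description of $f$ has at least $cm^{3/2}$ pairs. On the other hand, some strongly regular program with at most $Cm^{3/2}$ constraints realizes $f$.*

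(ii) *There are $N\ge cm^4$ and $\tau\in\{0,1\}^N$ such that $f_\tau$ is realized by a stable convex quadratic program with at most $m$ variables and constraints, while every strongly regular program with a sensitivity satisfying (7) has at least $cm^{4/3}$ inequalities.*

**Proof.** For (i), take $N=\lfloor c_0m^3\rfloor$ with a small absolute constant $c_0$, and let $f=f_\tau$ with $\tau$ generic. Theorem 5.3(i) with $h=N$ gives the program, which for large $m$ is of the form constructed in Theorem 4.4. The lower bounds follow from Theorem 3.1 and the remark after Definition 2.2. The upper bound is Theorem 5.3(i) with $h=1$.

For (ii), take $N=\lfloor c_0m^4\rfloor$. Combine Theorem 5.3(ii) for $h=N$ with Theorem 3.2(ii) for $h=1$. □

Thus the first-order behavior of a stable program cannot always be described by a single linear variational inequality with $O(m)$ inequalities, as it can under strong regularity. The gain over strong regularity requires both nonlinear constraints and nonunique multipliers. If either is absent, the Hessian number is $1$, and Theorem 3.2 gives the same lower bounds as in the strongly regular case.

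Our estimates count constraints and variables. We do not bound the magnitudes of the coefficients or the sizes of the neighborhoods. Two questions remain open. By Theorem 2.3 and Corollary 5.4, the worst-case size of a complementarity description lies between $cm^{3/2}$ and $2(m+2)^2$, and we have not determined its order. Nor do we know whether every stable program has a strongly regular reformulation with a number of inequalities polynomial in $m$.
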